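\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact limits of robustness to ignored actuator dynamics for nonlinear PI control with the classical Nussbaum gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which ignored actuator dynamics the nonlinear PI controller for unknown control direction can tolerate. The plant is an unstable first-order linear system, and the actuator is any stable proper rational transfer function without zeros on the imaginary axis. With the gain $z^2\cos z$, global regulation holds for every nonzero control coefficient if and only if the actuator is minimum phase and has either relative degree zero, or relative degree one and an explicit amount of damping. Without the proportional term only relative degree zero remains. For actuators of relative degree two, however fast, the nonlinear PI loop has finite escape time on a set of initial states of infinite volume. This last result holds for a class of gains that includes $z^p\cos z$, $p>1$, and $(e^{cz^2}-1)\cos z$, $c>0$.
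\end{abstract}

\section{Introduction}

Since the work of Nussbaum \cite{N}, most designs for plants with unknown control direction have used a Nussbaum function (NF), that is, a continuous $\kappa$ with
\begin{equation}\label{NF}
\limsup_{z\to+\infty}\frac1z\int_0^z\kappa=+\infty,\qquad
\liminf_{z\to+\infty}\frac1z\int_0^z\kappa=-\infty .
\end{equation}
The standard example is $z^2\cos z$. Two basic controllers are given by
\begin{equation}\label{ctrl}
u_{nom}=\kappa(z)y,\qquad z=\frac{\theta}{2}y^2+\lambda\int_0^t y^2(s)\,ds,\qquad\lambda>0 .
\end{equation}
For $\theta=0$ this is the Nussbaum gain (NG) controller, which regulates all minimum-phase linear plants of relative degree one \cite{WB}; see \cite{BIR} for its history. For $\theta=1$ it is the nonlinear PI controller of Ortega, Astolfi and Barabanov \cite{OAB}.

Unmodelled dynamics can destabilize an adaptive loop \cite{R}, and Georgiou and Smith \cite{GS} showed that one parasitic lag does so for an integrator under NG control. The nonlinear PI controller survives their example \cite{OAB,P1}. Psillakis proved that, with suitable NFs, it also regulates unstable first-order plants in spite of a first-order sensor lag \cite{P1} or actuator lag \cite{P2}. For the plant $\dot y=\alpha y+bu$ and the actuator $1/(\epsilon s+1)$, every NF works if $\epsilon(\alpha+\lambda)<1$. Sector-bounded plants are treated in \cite{P2} with superexponential gains such as $(e^{cz^2}-1)\cos z$.

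These are sufficient conditions for a single lag. They leave open whether the bound on $\epsilon$ is needed and, more importantly, whether the robustness extends to other fast dynamics. General results do not settle this. The graph-topology theorem of \cite{FIR} assumes a known direction and restricts the initial data, and M{\aa}rtensson's stabilizer \cite{M} uses a different, slowly varying gain. A frozen-gain analysis does not settle it either, because $\kappa$ passes through every stabilizing value infinitely often.

Here we consider \emph{actuators of arbitrary order},
\begin{equation}\label{plant}
\dot y=\alpha y+bu,\qquad u=G(s)u_{nom},\qquad b\ne0 .
\end{equation}
Theorem \ref{T1} gives a necessary and sufficient condition for each controller \eqref{ctrl}, with the gain $z^2\cos z$, to regulate \eqref{plant} for all $b\neq0$. It assumes that $\alpha>0$ and that $G$ is stable with no imaginary zeros. In this setting \emph{the proportional term buys exactly one unit of relative degree}. Theorem \ref{T2} shows that actuators of relative degree two cause finite escape for a wide class of gains, including the superexponential gain above.

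The main difficulty is that the nonlinear PI loop can stall while $z$ is close to a zero of $\kappa$. Our energy functions then stop growing, so they cannot prove divergence by themselves. We show that a solution which does not diverge must stall, and we then use Liouville's formula to show that few solutions do.

\subsection{The closed-loop equations}

Let $G\neq0$ be proper, rational and minimally realized. We absorb its high-frequency gain into $b$, so that $G$ is a ratio of monic polynomials. Let $d$ be its relative degree, and put
\[
r=d+1,\qquad \sigma=(\text{sum of the zeros of }G)-(\text{sum of the poles of }G).
\]
In the usual normal-form coordinates $x=(y,\dot y,\dots,y^{(r-1)},\eta)$ (see \cite{IRT}) the closed loop is
\begin{equation}\label{nf}
\begin{gathered}
y^{(r)}=\sum_{i<r}a_iy^{(i)}+a^T\eta+b\kappa(z)y,\qquad \dot\eta=Q\eta+qy,\\
\dot\xi=\lambda y^2,\qquad \xi(0)=0,\qquad z=\tfrac\theta2y^2+\xi .
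\end{gathered}
\end{equation}
The eigenvalues of $Q$ are the zeros of $G$, and comparing traces gives $a_{r-1}=\alpha-\sigma$. We abbreviate the first line as $\dot x=Ax+b\kappa(z)y\,e_r$. Define
\begin{equation}\label{vU}
v=\theta\dot y+\lambda y,\quad U(z)=-b\int_0^z\kappa,\quad\text{so that}\quad
\dot z=yv,\quad \frac{d}{dt}U(z)=-b\kappa(z)yv .
\end{equation}
For $\kappa(z)=z^2\cos z$ we have
\begin{equation}\label{U2}
U(z)=-bz^2\sin z+O(|b|(1+z)),\qquad \int_0^zU=O(|b|(1+z)^2).
\end{equation}
A solution is \emph{bounded} if $x$ and $z$ are bounded on its maximal interval, which is then $[0,\infty)$. The controller \emph{regulates} if, for every $x(0)$, the solution is bounded and $x(t)\to0$. The letters $c,C$ denote positive constants that may change from line to line but do not depend on the solution.

\section{Nonlinear PI control: actuator dynamics of arbitrary order}

Our main results are the following two theorems.

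\begin{theorem}\label{T1}
Let $\alpha>0$, $\lambda>0$, $\theta\in\{0,1\}$. Let $G$ have all its poles in the open left half-plane and no zeros on the imaginary axis. The following are equivalent.
\begin{description}
\item[(i)] The controller \eqref{ctrl} regulates \eqref{plant} for every $b\ne0$ and every locally Lipschitz NF $\kappa$.
\item[(ii)] It regulates \eqref{plant} for every $b\neq0$ when $\kappa(z)=z^2\cos z$.
\item[(iii)] All zeros of $G$ lie in the open left half-plane, and
\[
\text{either}\quad d=0,\qquad\text{or}\quad \theta=1,\ \ d=1,\ \ \sigma\ge\alpha+\lambda .
\]
\end{description}
If (iii) fails and $\kappa(z)=z^2\cos z$, unbounded solutions exist for every $b\ne0$ when $d\le1+\theta$, and for all sufficiently small $b\ne0$ when $d\ge2+\theta$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\theta=1$ and $d=2$, with arbitrary $\alpha\in\mathbb R$, $b\ne0$, $\lambda>0$ and no other restriction on $G$. Let $\kappa(z)=\beta(z)\cos z$, where $\beta$ is a $C^1$ function of class $\mathcal K_\infty$ such that, for large $z$,
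\begin{equation}\label{H}
\frac{z\beta'(z)}{\beta(z)}\ \text{is nondecreasing and exceeds }1,\qquad \beta'(z)\le\beta(z)^{1+o(1)} .
\end{equation}
For $M>1$ let $\Omega$ be the set of initial states with
\[
|x|\le M|y|,\qquad yv>0,\qquad U(y^2/2)\ge0 .
\]
Then $\Omega$ has infinite Lebesgue measure, and for every $T>0$ the states in $\Omega$ whose solutions exist on $[0,T]$ form a set of finite measure.
\end{theorem}

\begin{remark}
Let $P(s)=G(s)/(s-\alpha)$ and $G(\alpha)\ne0$. Condition (iii) says that $(\theta s+\lambda)P/(1+kP)$ is positive real for large $k$, as one sees by expanding its reciprocal at infinity. Thus the proportional term acts as a Popov multiplier, and Theorem \ref{T1} shows that the resulting passivity condition is also necessary. Sufficiency was known for $\theta=0$ \cite{WB} and for a first-order lag with strict inequality \cite{P2}.
\end{remark}

\begin{remark}
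Condition \eqref{H} holds for $\beta(z)=z^p$ with $p>1$, which is the whole range in which $z^p\cos z$ is an NF. It also holds for $\beta(z)=c_1(e^{c_2z^2}-1)$ with $c_1,c_2>0$, the example in \cite{P2}.
\end{remark}

Lemmas \ref{L1}, \ref{L2}, \ref{L3} and \ref{L5} below are stated under the hypotheses of Theorem \ref{T1}.

\subsection{Cases decided by an energy estimate}

Since $Q$ has no imaginary eigenvalues, we can split $\eta$ into stable and unstable parts $\eta_s,\eta_u$. Along a bounded solution, $\eta_u$ is given by the variation of constants formula integrated from $+\infty$. Young's inequality then gives
\begin{equation}\label{dich}
\sup_t|\eta|^2+\int_0^\infty|\eta|^2\le C\big(|\eta_s(0)|^2+\sup_t z\big).
\end{equation}

\begin{lemma}\label{L1}
Suppose that $r=1$, or that $\theta=1$, $r=2$ and $\sigma\ge\alpha+\lambda$. Let $b\ne0$. If $Q$ is Hurwitz, every locally Lipschitz NF regulates. Otherwise the gain $z^2\cos z$ admits unbounded solutions.
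\end{lemma}

\begin{proof}
Let $\ell$ denote a linear form in $(y,\eta)$. By \eqref{nf} and \eqref{vU},
\begin{align}
\tfrac{d}{dt}\big(\tfrac\lambda2y^2+U\big)&=y\ell &&(r=1,\ \theta=0),\nonumber\\
\tfrac{d}{dt}U&=-v^2+v\ell\le \ell^2/4 &&(r=1,\ \theta=1),\nonumber\\
\tfrac{d}{dt}\big(\tfrac12v^2+U\big)&=(\alpha+\lambda-\sigma)v^2+v\ell &&(r=2,\ \theta=1).\label{en2}
\end{align}
In the last line $v\ell$ is the derivative of a quadratic form in $(y,\eta)$ plus $O(y^2+|\eta|^2)$. Hence in all three cases
\begin{equation}\label{E}
U(z(t))\le U(z(0))+C\Big(|x(0)|^2+z(t)+|\eta(t)|^2+\int_0^t|\eta|^2\Big).
\end{equation}

If $Q$ is Hurwitz, the right side is at most $U(z(0))+C(|x(0)|^2+z(t))$. By \eqref{NF} there is a level above $z(0)$ that $z$ cannot reach. So $\kappa(z)$ is bounded, the solution is global, and $y,u_{nom}\in\mathcal L_2$. Since $G$ is stable, \eqref{plant} gives $x,\dot x\in\mathcal L_2$, and therefore $x\to0$.

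If $Q$ is not Hurwitz, start with $|\eta_u(0)|=R$ and all other coordinates zero. Suppose the solution is bounded, and let $Z=\sup z$. By \eqref{dich}, $R^2\le CZ$. By \eqref{dich} and \eqref{E}, $U\le CZ$ on $[0,Z)$. For large $R$ this contradicts \eqref{U2}.
\end{proof}

The next lemma extends the counterexample of \cite{GS} to actuators of any order with $d=1$.

\begin{lemma}\label{L2}
If $\theta=0$, $r=2$ and $\kappa(z)=z^2\cos z$, there are unbounded solutions for every $b\ne0$.
\end{lemma}

\begin{proof}
Start with $y(0)=R$, $\dot y(0)=0$, $\eta(0)=0$, and suppose the solution is bounded. Then $z$ increases to a limit $Z$, and $y\to0$ by Barbalat's lemma. The function $V=\lambda y\dot y+U(z)$ satisfies $\dot V\ge\frac\lambda2\dot y^2-C(y^2+|\eta|^2)$. Using \eqref{dich},
\begin{equation}\label{y4}
V(t)\ge\frac\lambda2\int_0^t\dot y^2-CZ,\qquad \frac{d}{dt}y^4=\frac4{\lambda^2}(V-U)\dot z .
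\end{equation}
Integrating the identity over $[t,\infty)$ and using \eqref{U2} gives $y(t)^4\le C(1+Z)^2$. In particular $Z$ is large when $R$ is large, and then
\[
\dot y^2\ge cZ^{-2}y^4\dot y^2=c\lambda^{-3}Z^{-2}(V-U)^2\dot z .
\]
On a subset of $[Z/4,Z/2]$ of measure at least $cZ$ we have $U\le-cZ^2$, while $V\ge-CZ$. Hence $V\ge cZ^3$ once $z\ge Z/2$. Integrating the identity in \eqref{y4} from that moment to infinity gives $0\ge cZ^4-CZ^2$, which is false for large $R$.
\end{proof}

\subsection{High relative degree}

In this case the actuator averages out the oscillating gain, and the unstable mode of the plant keeps growing.

\begin{lemma}\label{L3}
If $r\ge3+\theta$ and $\kappa(z)=z^2\cos z$, there are unbounded solutions for all sufficiently small $b\ne0$.
\end{lemma}

\begin{proof}
The quantities $y,\dot y,v,\dot v,\ddot v$ are linear forms in $x$. The first four vanish on $e_r$. Let $k$ be the value of the fifth on $e_r$. Put $K_1=-U$, $K_2(z)=\int_0^zK_1$, and
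\[
\phi_1=\frac{K_1}{v},\qquad \phi_2=\frac{K_2}{yv^2},\qquad
\phi_3=\frac{K_2\dot v}{yv^3},\qquad \phi_4=\frac{K_2^2}{2y^2v^5}.
\]
Let $|b|\le1$ and consider times at which
\begin{equation}\label{reg}
y\ge1,\qquad z\le My^2,\qquad v\ge y/M,\qquad |x-\phi_1e_r|\le My .
\end{equation}
Below, $O(\cdot)$ may depend on $M$ but not on $b$. Under \eqref{reg}, each of $\dot y$, $v$, $\dot v$ and $\ddot v-k\phi_1$ is $O(y)$. By \eqref{U2}, $K_1,K_2=O(|b|y^4)$, so $\phi_2,\phi_3,\phi_4=O(|b|y)$. Differentiating with $\dot z=yv$ gives
\begin{align*}
\dot\phi_1&=b\kappa(z)y-\frac{K_1\dot v}{v^2}, &
\dot\phi_2&=\phi_1+O(|b|y),\\
\dot\phi_3&=\frac{K_1\dot v}{v^2}-k\frac{K_1K_2}{yv^4}+O(|b|y), &
\dot\phi_4&=\frac{K_1K_2}{yv^4}+O(|b|y).
\end{align*}
Therefore $X=x-(\phi_1+\phi_3+k\phi_4)e_r-\phi_2Ae_r$ would be the natural change of variables if the middle term of $\dot\phi_3$ had the sign just displayed for $k$ replaced by $-k$; to fix signs, note that the term of $\dot\phi_3$ containing $\ddot v$ is $+K_2\ddot v/(yv^3)$. We thus take $k$ in the four formulas above to be \emph{minus} the value of $\ddot v$ on $e_r$, so that $\ddot v+k\phi_1=O(y)$. With this choice the formulas hold as displayed, and $X$ satisfies
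\begin{equation}\label{X}
X=x-\phi_1e_r+O(|b|y),\qquad \dot X=AX+O(|b|y).
\end{equation}

The matrix $A$ has the simple eigenvalue $\alpha$, with an eigenvector $x_\alpha$ on which $y=1$ and $v=\theta\alpha+\lambda$. Its other eigenvalues are the poles of $G$. Write $X=\chi x_\alpha+X_s$, with $X_s$ in the stable subspace, and use there a norm in which $e^{At}$ contracts exponentially. Fix a small $\nu>0$. For small $b$, in the cone $|X_s|\le\nu\chi$, \eqref{X} gives
\[
\chi/2\le y\le2\chi,\qquad v\ge\lambda\chi/2,\qquad \dot\chi\ge\alpha\chi/2,\qquad
\tfrac{d}{dt}|X_s|\le-c|X_s|+O(|b|\chi).
\]
So the cone is invariant as long as \eqref{reg} holds.

Choose $x(0)$ with $x(0)-\phi_1e_r=10x_\alpha$. This is possible because $\phi_1$ does not depend on the $e_r$ coordinate. Then $X(0)$ lies in the cone. The inequalities above give $y\ge2$ and $\int_0^ty^2\le4\chi^2/\alpha$. If we fix $M$ large and then take $b$ small, they imply \eqref{reg} with strict inequalities. Hence \eqref{reg} persists, and $y\ge ce^{\alpha t/2}$ for as long as the solution exists.
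\end{proof}

\subsection{Solutions that stall}

In this subsection $\theta=1$, $r\in\{2,3\}$, and $\kappa(z)=\beta(z)\cos z$ with $\beta$ as in Theorem \ref{T2}. Let $z_j=\pi/2+j\pi$ and $H_j=\beta(z_j)=|\kappa'(z_j)|$. For large arguments, \eqref{H} has the following consequences.
\begin{description}
\item[(a)] $\beta(z)/z$ and $\beta'(z)$ increase, and $\beta(z)\ge z^p$ for some $p>1$. Also $|U|\le2|b|\beta$, by the second mean value theorem.
\item[(b)] $\log\beta$ is convex in $\log z$. Hence, for fixed $0<s<1$, the inequality $\beta(z)\ge\beta(Z)^{1-s}$ implies $z\ge cZ^{1-s}$.
\item[(c)] For fixed $\delta>0$ the derivative of $\beta^{-\delta/2}$ is bounded. Hence $\beta$ changes by a factor $1+o(1)$ over a distance $C\beta^{-\delta}$, and $\kappa'(z)=(1+o(1))\kappa'(z_j)$ for $|z-z_j|\le H_j^{-\delta}$.
\end{description}

\begin{definition}
Fix $0<\delta<1/3$ and put $\omega=(H_jy^2)^{1/r}$. A solution \emph{stalls at $z_j$} if
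\begin{equation}\label{stall}
|z-z_j|\le H_j^{-\delta},\qquad |y|\ge1,\qquad|\eta|\le H_j
\end{equation}
on a subinterval of $[0,H_j^{\delta/2}]$ of length $H_j^\delta/\omega$, where $\omega$ is evaluated at the left endpoint. For $r=2$ we also require $b\kappa'(z_j)>0$, so that $z_j$ is a local maximum of $U$.
\end{definition}

\begin{lemma}\label{L4}
For $j_0$ large, the initial states with $|y(0)|\ge1$ whose solutions stall at some $z_j$, $j\ge j_0$, lie in a set of finite measure.
\end{lemma}

\begin{proof}
Fix a large $j$ and write $H=H_j$. Regard \eqref{nf} as an autonomous system in $(x,\xi)$. Let $E$ be the set of points such that the solution through the point at time $0$ satisfies \eqref{stall} and $\xi\ge0$ for $|t|\le\Delta:=H^\delta/(4\omega)$. Here $\omega$ is evaluated at time $0$, so $H^{-C}\le\Delta=o(1)$.

Since $y^2=2(z-\xi)$ and $\dot\xi=\lambda y^2$, the output is constant up to a factor $1+o(1)$ on any interval of length $o(1)$ on which \eqref{stall} holds. Bounding the derivatives of $y$ by interpolation in \eqref{nf} gives $|x|\le H^C$ for $|t|\le\Delta$. In particular $E$ is compact.

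We claim that $E$ is exponentially thin. Take two points of $E$ with the same $\xi$, the same $\eta$ and the same sign of $y$. Their values of $\omega$ agree up to a factor $1+o(1)$. Let $\tilde y$ be the difference of the two outputs, and for $0\le t\le\Delta/2$ put
\[
w=(\tilde y,\ \omega^{-1}\dot{\tilde y},\dots,\omega^{1-r}\tilde y^{(r-1)}),\qquad m(t)=\max_{|s|\le t}|w(s)| .
\]
At time $t$ the differences in $\xi$ and $\eta$ are at most $C\Delta|y|m(|t|)$ and $C\Delta m(|t|)$. By (c), the difference in $b\kappa(z)y$ equals $b\kappa'(z_j)y(0)^2\tilde y+o(\omega^r)m(|t|)$. Consequently
\[
\dot w=\omega\big(Jw+o(1)\,m(|t|)\big),
\]
where $J$ is the companion matrix of $s^2-|b|$ if $r=2$, and of $s^3\pm|b|$ if $r=3$. In either case $J$ has no imaginary eigenvalue. Apply variation of constants over a time $L/\omega$, forward on the stable subspace of $J$ and backward on the unstable one. For a fixed large $L$ this gives
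\[
m(t)\le\big(Ce^{-cL}+o(1)\big)\,m(t+L/\omega)\le\tfrac12m(t+L/\omega).
\]
By iteration, $|w(0)|\le H^C\exp(-cH^\delta)$. The pair $(\xi,\eta)$ ranges over a set of volume at most $H^C$, so Fubini's theorem gives $|E|\le H^C\exp(-cH^\delta)$.

Because $r\ge2$, the term $\kappa(z)y$ does not depend on $y^{(r-1)}$. The vector field \eqref{nf} therefore has the constant divergence $\operatorname{tr}A$. For $y(0)\ne0$, the map $(x(0),t)\mapsto(x(t),\xi(t))$ is injective, since $\xi(t)>0$ for $t>0$. By Liouville's formula its Jacobian has modulus $\lambda y(0)^2e^{t\operatorname{tr}A}$.

A solution that stalls at $z_j$ lies in $E$ during the middle third of its stalling interval. This lasts at least $H^{-C}$ and ends before time $H^{\delta/2}$. The corresponding initial states thus have measure at most $H^C\exp(CH^{\delta/2}-cH^\delta)$. By (a), these bounds are summable in $j$.
\end{proof}

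\subsection{Relative degree two}

The choice of the time $t_*$ in the next two proofs is a version of the doubling argument used in blow-up analysis \cite{PQS}.

\begin{proof}[Proof of Theorem \ref{T2}]
Integration by parts, (a) and the second mean value theorem show that $(-1)^k\int_0^{k\pi}\kappa\ge-C$. Hence $(-1)^k\int_0^z\kappa>0$ on $[k\pi+\pi/4,k\pi+\pi/2]$ for large $k$, and $\Omega$ has infinite measure.

We may assume $T\le1$. By (a), we can fix $0<\delta<1/200$ such that $z\le\beta(z)^{1-200\delta}$ for large $z$. The part of $\Omega$ with $|y|\le R$ is bounded. By Lemma \ref{L4} it suffices to show that a solution from $\Omega$ which exists on $[0,T]$, and has $|y(0)|$ large, stalls at a large $z_j$.

\emph{Step 1: choice of a time interval.} Let $t_*$ minimize $t+\beta(z(t))^{-20\delta}$ on $[0,T]$, and put
\[
Z=z(t_*),\qquad H=\beta(Z),\qquad \tau=\tfrac12H^{-20\delta},\qquad h=H^{-2\delta}.
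\]
Then $Z\ge z(0)$ is large and $t_*+\tau<T$. Moreover $\dot z(t_*)>0$. This follows from stationarity if $t_*>0$, and from the definition of $\Omega$ if $t_*=0$. On $[0,t_*+\tau]$, minimality gives $\beta(z)\le CH$, and hence $z\le CZ$. For $t<t_*$ it also gives $z(t)\le C(t_*-t)^{-1/(20\delta)}$. Since $\dot\xi\le2\lambda z$, we obtain
\begin{equation}\label{apr}
|U|\le CH,\qquad y^2+|\eta|^2\le CZ,\qquad \xi\le CZ^{1-20\delta}\qquad\text{on }[0,t_*+\tau].
\end{equation}
In particular, the integral of $v=\dot y+\lambda y$ over any subinterval is $O(\sqrt Z)$.

\emph{Step 2: an almost increasing function.} We have $\ddot v=\ell+b\kappa(z)y$, with $\ell$ linear in $(\dot v,v,y,\eta)$. Put $V=v(\dot v+Ny)+U(z)$. For a large constant $N$,
\begin{equation}\label{V3}
\dot V=\dot v^2+v\ell+N(v^2-\lambda yv+y\dot v)\ge\tfrac12\dot v^2-CZ,\qquad V(0)\ge-CZ .
\end{equation}
Suppose that $V(t_*+3\tau/4)\ge C_1H$ for a large constant $C_1$. Then $v(\dot v+Ny)\ge H$ on $[t_*+3\tau/4,t_*+\tau]$. There $v$ keeps its sign, and $\frac{d}{dt}v^2\ge H$ whenever $|v|\le cH/\sqrt Z$. So $|v|\ge c\sqrt{H\tau}$ on the second half of this interval, and $|\int v|\ge cH^{1/2-30\delta}$. This is impossible, because $\sqrt Z\le H^{1/2-100\delta}$. It now follows from \eqref{V3} that
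\begin{equation}\label{act}
\int_0^{t_*+3\tau/4}\dot v^2\le CH .
\end{equation}

\emph{Step 3: a criterion for stalling.} Call a time $s\in[t_*,t_*+3\tau/4]$ \emph{high} if $\beta(z(s))\ge H^{1-11\delta}$. At such a time put $Y=|y(s)|$. By (b) and \eqref{apr}, $Y^2\ge cZ^{1-11\delta}$, and so
\[
\Delta:=H^{2\delta}\big(\beta(z(s))Y^2\big)^{-1/3}\le H^{10\delta}(HZ)^{-1/3}=o(\tau).
\]
We claim that the solution stalls if, for some high $s$,
\begin{equation}\label{crit}
|v|\le \frac{Ch}{Y\Delta}\quad\text{on }[s,s+\Delta].
\end{equation}
Indeed, on this interval $y=(1+o(1))y(s)$ and $|z-z(s)|\le Ch$. Multiply the equation for $\ddot v$ by a nonnegative bump function of integral one, scaled to the interval, and integrate by parts. At some time in the interval we get
\[
|\kappa(z)|\le C\big(hY^{-2}\Delta^{-3}+\sqrt Z\big)=o\big(h\beta(z(s))\big).
\]
By (c), $z$ stays within $Ch$ of some $z_j$, and $H_j=(1+o(1))\beta(z(s))\le CH$. Hence \eqref{stall} holds on $[s,s+\Delta]$, and $\Delta\ge H_j^\delta/\omega$. This proves the claim.

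\emph{Step 4: a high time at which $\dot v$ is small on average.} If $\dot z>0$ on $[t_*,t_*+\tau/4]$, let $I$ be this interval. All its points are high.

Otherwise let $s$ be the first zero of $\dot z$ in that interval. Then $z(s)\ge Z$, so $s$ is high and $v(s)=0$. If $\int_s^{s+\Delta}\dot v^2\le H^{1-10\delta}$, the Cauchy--Schwarz inequality gives \eqref{crit}, and we are done. If not, let $I=[t_*+\tau/2,t_*+3\tau/4]$. By \eqref{V3},
\begin{equation}\label{Vlow}
V\ge cH^{1-10\delta}\quad\text{on }I .
\end{equation}

In both cases put $\Gamma^2=C_2H/\tau$, and now let $s$ maximize $\int_0^t\dot v^2-\Gamma^2t$ over $t\in I$. For a large constant $C_2$, \eqref{act} places $s$ in the first half of $I$. Thus
\[
\int_s^t\dot v^2\le\Gamma^2(t-s),\qquad |v(t)-v(s)|\le\Gamma(t-s)\qquad(s\le t\le s+\tau/8).
\]
Put $D=(\sqrt Z/\Gamma)^{1/2}=o(\tau)$. Since $\int_s^{s+D}v=O(\sqrt Z)$, we have $|v|\le C\Gamma D$ on $[s,s+D]$. Therefore the value of $|V-U|=|v|\,|\dot v+Ny|$ at $s$, and its mean over any $[s,t]$ with $t\le s+D$, are at most
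\[
C\Gamma^2D\le C(Z/H)^{1/4}H^{1+15\delta}\le CH^{1-35\delta}.
\]
Together with \eqref{Vlow} and (a), this shows that $s$ is high in the second case too.

\emph{Step 5: the solution stalls.} For this $s$ we have $\Delta\le D$. By the identity in \eqref{V3}, $V$ varies by at most $C\Gamma^2\Delta\le CH^{1-35\delta}$ on $[s,s+\Delta]$. Hence
\begin{equation}\label{mean}
\frac1{t-s}\int_s^t|U(z(t'))-U(z(s))|\,dt'\le CH^{1-35\delta}\qquad(s<t\le s+\Delta).
\end{equation}
If $|v(s)|\le2\Gamma\Delta$, then \eqref{crit} holds, because $Y\Gamma\Delta^2\le CH^{30\delta-1/6}\le h$.

Otherwise $v/v(s)\in[1/2,3/2]$ on $[s,s+\Delta]$. As long as $|z-z(s)|\le h$, we also have $y=(1+o(1))y(s)$, so $z$ moves monotonically with a speed that is constant up to a bounded factor. Suppose it travels the distance $h$. On the first or the last quarter of its path, $|U'|\ge c\beta(z(s))h$. The mean in \eqref{mean} is then at least $c\beta(z(s))h^2\ge cH^{1-15\delta}$, a contradiction. So $z$ travels less than $h$ in time $\Delta$, which again gives \eqref{crit}.
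\end{proof}

\subsection{Relative degree one with insufficient damping}

\begin{lemma}\label{L5}
If $\theta=1$, $r=2$, $\sigma<\alpha+\lambda$ and $\kappa(z)=z^2\cos z$, there are unbounded solutions for every $b\ne0$.
\end{lemma}

\begin{proof}
By \eqref{en2}, the energy $V=v^2/2+U(z)$ satisfies
\begin{equation}\label{V2}
\dot V\ge cv^2-C(y^2+|\eta|^2).
\end{equation}
The initial states with $|y|\ge R$, $|\eta|\le|y|$ and $V\ge|b|z^2$ form a set of infinite measure. By Lemma \ref{L4} it suffices to show that, for large $R$, every bounded solution from this set stalls at a large $z_j$, with $\delta=1/20$.

We fix a small $\mu>0$ below, and then take $R$ large. Until the end of Case 1, $c$ and $C$ do not depend on $\mu$. Let $t_*$ maximize $e^{-\mu t}z(t)$, and put $Z=z(t_*)$. Then $Z\ge z(0)$ and $t_*\le\mu^{-1}\log Z$. For all $t\ge0$,
\begin{equation}\label{temp}
z(t)\le Ze^{\mu(t-t_*)},\qquad |\eta(t)|^2\le CZe^{\mu(t-t_*)},\qquad g:=Z-\xi(t_*)\ge c\mu Z .
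\end{equation}
The second bound follows from the splitting used for \eqref{dich}, and the third from $\dot\xi=2\lambda(z-\xi)$.

At some time in $[0,t_*]$ we have $V\ge|b|Z^2-CZ$. This holds at time $0$ if $z(0)\ge Z-2\pi$, and otherwise when $z$ passes a local maximum of $U$ in $[Z-2\pi,Z]$. By \eqref{V2}, \eqref{temp} and \eqref{U2}, there is $L=L(\mu)$ such that on $[t_*,t_*+1]$
\begin{equation}\label{speed}
V\ge|b|Z^2-LZ,\qquad\text{and}\qquad v^2\ge|b|Z(Z-z)\ \text{ if }z\le Z-L .
\end{equation}
Within distance $1$ of a large local minimum of $U$ we have $U<0$, and so $|v|\ge cZ$. When $z$ crosses a unit interval adjacent to such a minimum, it therefore contributes
\begin{equation}\label{gain}
\int v^2dt=\int\frac{|v|}{|y|}\,|dz|\ge\frac{cZ}{\max|y|} .
\end{equation}
For $0\le t-t_*\le Z^{-1/4}$ we also have $y^2/2=g-(Z-z)+o(Z)$. Let $I=[t_*,t_*+Z^{-3/4}]$.

\emph{Case 1: $z$ reaches $Z-L$ during $I$.} We show that this is impossible. By the symmetry $x\mapsto-x$, assume that $y>0$ and $v<0$ at the first such time. By \eqref{speed}, $z$ falls to $Z-g/2$ with $|\dot z|\ge c\sqrt{gZ(Z-z)}$, which takes time at most $C/\sqrt Z$. On the way it crosses at least $cg$ minima of $U$, with $y^2\le3g$. By \eqref{V2} and \eqref{gain}, $V$ gains at least $cZ\sqrt g\ge c\sqrt\mu\,Z^{3/2}$. From then until $t_*+1$,
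\[
v^2\ge|b|Z(Z'-z)\ \text{ for }z\le Z',\qquad\text{where }Z'=Z+c\sqrt{\mu Z}.
\]
While $z\le Z-g/2$ we have $|y|\le2\sqrt g$ and $\dot y=v-\lambda y\le-c\sqrt{gZ}$. So, within a further time $C/\sqrt Z$, $z$ is back at $Z-g/2$, now with $y<0$ and $v<0$. It then rises with $\dot z\ge c\sqrt{gZ(Z'-z)}$ and reaches $(Z+Z')/2$ within another $C/\sqrt Z$. By \eqref{temp}, this requires $c\sqrt{\mu Z}\le C\mu\sqrt Z$. We fix $\mu$ so small that this is false.

\emph{Case 2: $z>Z-L$ throughout $I$.} On $I$ we have $|z-Z|\le CZ^{1/4}$ and $cZ\le y^2\le CZ$. Also, $V$ can lose at most $CZ^{1/4}$ on $I$, while each crossing \eqref{gain} adds $c\sqrt Z$.

We claim that $z$ visits minima of $U$ at most $C\sqrt Z$ times during $I$. After that many visits, $V$ exceeds $\max_{[0,Z]}U$ for the rest of $I$. Suppose that $z$ then passes a minimum $z_i$ downward. If $U$ has a local maximum in $(Z,z_i)$, then $z$ passed it earlier in $I$, when $V$ was at least its height, and afterwards crossed $[z_i-1,z_i]$. So $V>\max_{[0,z_i]}U$ for the rest of $I$. Then $v$ cannot vanish, and $z$ keeps decreasing. The remaining visits thus consist of one ascending run followed by one descending run, and there are at most $CZ^{1/4}$ of them. This proves the claim.

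Consequently there is a subinterval of $I$, of length $cZ^{-5/4}$, on which $z$ stays between two consecutive minima. Let $z_j$ be the maximum between them. By \eqref{U2} and \eqref{speed},
\[
v^2\ge cZ^2(z-z_j)^2-CZ^{5/4}
\]
on this subinterval. If $|z-z_j|\ge Z^{-1/8}$ at some time, then $|\dot z|\ge cZ^{11/8}$, and $z$ moves away from $z_j$ in one of the two time directions. That time is therefore within $CZ^{-11/8}$ of an endpoint of the subinterval. Hence $|z-z_j|\le Z^{-1/8}$ on its middle third. Since $H_j=(1+o(1))Z^2$, $H_j^\delta/\omega\le CZ^{-7/5}$ and $t_*\le C\log Z$, the solution stalls at $z_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{L1} shows that (iii) implies (i), and (i) implies (ii) because $z^2\cos z$ is an NF. Suppose that (iii) fails. For $\theta=0$, unbounded solutions are given by Lemma \ref{L1} if $d=0$, by Lemma \ref{L2} if $d=1$, and by Lemma \ref{L3} if $d\ge2$. For $\theta=1$, they are given by Lemma \ref{L1} or Lemma \ref{L5} if $d\le1$, by Theorem \ref{T2} if $d=2$, and by Lemma \ref{L3} if $d\ge3$. Only Lemma \ref{L3} restricts $b$.
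\end{proof}

For the first-order lag, $\sigma=1/\epsilon$, and we obtain the converse of the linear result in \cite{P2}.

\begin{corollary}\label{C1}
Let $\alpha>0$, $b\ne0$, $G(s)=1/(\epsilon s+1)$ with $\epsilon>0$, and $\kappa(z)=z^2\cos z$. The nonlinear PI controller regulates if and only if $\epsilon(\alpha+\lambda)\le1$. The NG controller does not regulate for any $\epsilon>0$.
\end{corollary}

\section{Examples}

\subsection{Actuators of relative degree one}

Take $\kappa(z)=z^2\cos z$, $\alpha=0.8$ and $\lambda=0.15$, as in the linear simulation of \cite{P2}. By Corollary \ref{C1}, the nonlinear PI controller tolerates a lag exactly when $\epsilon\le20/19$. Every large constant gain of the correct sign stabilizes the plant when $\epsilon<5/4$. Between these two values, the failure cannot be detected by freezing the gain.

For $G(s)=(\tau s+1)/(\epsilon s+1)^2$ with $\tau>0$, the exact condition is $2/\epsilon-1/\tau\ge\alpha+\lambda$. If $\tau\le\epsilon/2$, regulation fails however small $\epsilon$ is, although $G$ is stable and minimum phase.

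\subsection{Two lags}

Theorem \ref{T2} applies to the servo model $G(s)=1/(\epsilon^2s^2+2\zeta\epsilon s+1)$ for all $\epsilon,\zeta>0$. Its proof uses only \eqref{nf} with $r=3$, so it also applies to
\[
\dot x_1=\alpha x_1+bu,\qquad \epsilon_1\dot u=u_{nom}-u,\qquad \epsilon_2\dot y=x_1-y .
\]
A sufficiently fast sensor lag is harmless by \cite{P1}, and a sufficiently fast actuator lag is harmless by \cite{P2}. Together they produce finite escape for all $\epsilon_1,\epsilon_2>0$ and every gain covered by Theorem \ref{T2}.

\section{Conclusions}

For an unstable first-order linear plant and a stable rational actuator without imaginary zeros, the NG and nonlinear PI controllers with the gain $z^2\cos z$ regulate for all $b\neq0$ exactly under condition (iii) of Theorem \ref{T1}. The proportional term raises the admissible relative degree of the actuator from zero to one. At relative degree two, every gain covered by Theorem \ref{T2} permits finite escape. We have not classified the actuators tolerated by other individual gains, and actuators with imaginary zeros remain outside Theorem \ref{T1}.

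\end{document}
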